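# Split Disjunctions Needed for Triangle and Quadrilateral Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Louveaux showed that a facet-defining inequality of the two-row relaxation has finite split rank unless it comes from a type 1 triangle. Their derivations return to the same disjunctions many times. We ask which disjunctions, and how many, a derivation needs. For any rational mixed integer set and any finite list of split disjunctions, we characterize the inequalities that the list yields in finitely many steps. In particular, we characterize finite lift-and-project rank for polytopes with general integer variables. With two integer variables, four disjunctions suffice for every inequality of finite split rank. Among the triangle and quadrilateral facets, only type 3 triangles can need all four, and some do. For polytopes with $n$ integer variables, the worst-case number of split directions is $\Theta(2^n)$.

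## 1 Introduction

Andersen et al. [1] and Cornuéjols and Margot [9] described the convex hull of the two-row relaxation
$$P(R,f)=\{(x,s)\in\mathbb Z^2\times\mathbb R^k_+\mid x=f+Rs\}$$
by split, triangle and quadrilateral inequalities. Dey and Louveaux [14] proved that all these inequalities have finite split rank, apart from the type 1 triangle inequalities of Cook et al. [8].

The core of their proof alternates the disjunctions $(x_1\le0)\vee(x_1\ge1)$ and $(x_2\le0)\vee(x_2\ge1)$. They show that this terminates in three of four cases. In the fourth they report that they cannot prove termination, and they start from an auxiliary cut instead. Each remaining shape brings further auxiliary cuts, and so further disjunctions.

This suggests a question that the rank does not address: which disjunctions does an inequality need, if each may be reused freely? *We characterize the inequalities obtainable from any prescribed finite list of split disjunctions. We deduce that, with two integer variables, a list of four is enough whenever the split rank is finite, and that four is best possible.* We also show that the alternating sequence never terminates in the fourth case of [14].

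Finite split rank was characterized by Basu et al. [5] for intersection cuts and by Del Pia [12] in general. Del Pia also allows other lattice-free sets, but both results require *all* splits to be available. A prescribed list meets an additional obstruction, which can occur even if the inequality is tight at a single integer point. Bhardwaj and Narayanan [6, 7] recently bounded the length and rank of split proofs for pure integer sets, again with all splits available.

The best studied list consists of the variable disjunctions. For binary variables, one pass gives the mixed integer hull (Balas [3]; see Balas et al. [4] for other settings where one pass suffices). For bounded general integer variables, Owen and Mehrotra [18] proved convergence in the limit, which need not be finite. We determine exactly which inequalities are reached in finite time.

Dash et al. [10, 11] studied how many split sets are needed to cover a lattice-free set. Such a cover is necessary for a derivation but not sufficient. Three split sets cover every maximal lattice-free set in the plane, whereas a derivation can need four.

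Section 2 gives the definitions. Section 3 states the results and outlines their proofs. Section 4 proves the characterization, and Sections 5 and 6 treat two and $n$ integer variables.

## 2 Preliminaries

Let $P\subseteq\mathbb R^n\times\mathbb R^q$ be a rational polyhedron with integer variables $x\in\mathbb R^n$. We assume that $P_{\mathbb Z}:=P\cap(\mathbb Z^n\times\mathbb R^q)$ is nonempty. Inequalities are written $\ell\ge0$ with $\ell$ affine, and are *valid* if they hold on $P_{\mathbb Z}$. The linear part of an affine function $g$ is denoted $\vec g$.

### 2.1 Lists of Disjunctions

A *side* is a nonconstant function $\pi=a^Tx+a_0$ with integer coefficients. Put $\bar\pi=1-\pi$. The split disjunction $(\pi\le0)\vee(\bar\pi\le0)$ removes the open *strip* $S_\pi=\{0<\pi<1\}$. Its *direction* is the line spanned by $a$. Applying it to a polyhedron $K$ gives the polyhedron $K_\pi=\overline{\mathrm{conv}}(K\setminus S_\pi)$.

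A *list* $\Sigma$ is a finite set of split disjunctions. We write $\pi\in\Sigma$ if $\pi$ is either side of one of them.

**Definition 2.1 (Derivable).** An affine function $\ell$, or the inequality $\ell\ge0$, is *derivable* from $\Sigma$ if $\ell\ge0$ on $(\cdots(P_{\pi_1})_{\pi_2}\cdots)_{\pi_t}$ for some $\pi_1,\dots,\pi_t\in\Sigma$. Repetitions are allowed.

Equivalently, $\ell\ge0$ on some $P^k$, where $P^0=P$ and $P^{k+1}=P^k\cap\bigcap_{\pi\in\Sigma}(P^k)_\pi$. Hence the derivable functions form a convex cone.

The split closure of a rational polyhedron is determined by finitely many disjunctions [8, 2]. So an inequality has finite split rank if and only if it is derivable from some list. It has *finite lift-and-project rank* if it is derivable from a list of variable disjunctions $(x_i\le c)\vee(x_i\ge c+1)$.

Given $\Sigma$, let $X=P\setminus\bigcup_{\pi\in\Sigma}S_\pi$. This is a finite union of polyhedra, and $P_{\mathbb Z}\subseteq X\subseteq P^k$. Call $g$ *admissible* if $g\ge0$ on $X$, and let $Z(g)=\{p\in X\mid g(p)=0\}$ be its *zero set*. Derivable functions are admissible.

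Along a ray, each side is constant or tends to $\pm\infty$. This gives the following.

**Observation 2.1.** If $p\in X$ and $r$ is in the recession cone $\mathrm{rec}\,P$, then $p+tr\in X$ for all large $t$.

### 2.2 Lattice-free Sets in the Plane

For $P(R,f)$ we assume rational data and $\mathrm{cone}(R)=\mathbb R^2$, and $P$ is the linear relaxation. A valid inequality $\alpha^Ts\ge1$ induces the set
$$L_\alpha=\{f+Rs\mid s\ge0,\ \alpha^Ts\le1\}.$$
It is lattice-free, meaning that its interior contains no integer point. We use the type names of [14, Proposition 2.3]. Type $T^1$ consists of the affine unimodular images of $\mathrm{conv}\{(0,0),(2,0),(0,2)\}$.

**Proposition 2.1 (Standard polygons).** *Let $L\subseteq\mathbb R^2$ be a two-dimensional rational lattice-free polyhedron that is not of type $T^1$ and lies in no closed strip. After an affine unimodular transformation, $L$ lies in a rational lattice-free polygon $B$ of one of the following forms.*

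- $Q^1$: *the set $\{x\ge0\mid x_1+x_2\le2,\ x_2\le\gamma\}$, where $1<\gamma<2$.*
- $T^2$: *a triangle with an edge on $x_2=0$ that contains integer points, whose opposite vertex $w$ satisfies $0<w_1<1<w_2$, and whose other edges pass through $(0,1)$ and $(1,1)$.*
- $T^3$: *a triangle whose integer points are $(0,0),(1,0),(0,1)$, one in the relative interior of each edge.*
- $Q^2$: *a quadrilateral whose integer points are $\{0,1\}^2$, one in the relative interior of each edge.*

*If $L=L_\alpha$ for a facet-defining inequality and $L_\alpha$ is not of type $T^3$, then the form $T^3$ is not needed.*

**Proof:** Enlarge $L$ to a maximal lattice-free set $B$. By the classification of these sets [17, 15], $B$ is of type $T^1$ or can be brought to one of the last three forms (see also [14, Section 7.2]). In the first case $L$ misses a vertex of $B$, say $(0,2)$, which gives the form $Q^1$.

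An edge of irrational slope contains just one integer point $v$. The affine functions that vanish at $v$ and are nonnegative on $L$ form a rational cone. So a slight rotation about $v$ makes the edge rational while preserving $L\subseteq B$ and the form of $B$. The last assertion follows from the list of facets in [14, Proposition 2.3]. $\square$

## 3 Main Results

A sequence of sides is *lexicographically nonpositive* on a set if, at each point of the set, its first nonzero value (if any) is negative.

**Definition 3.1 (Anchored).** An admissible function $\ell$ is *anchored* if there are sides $\pi_1,\dots,\pi_m\in\Sigma$ vanishing on $Z(\ell)$, with $m\ge0$, and numbers $\mu_j>0$ such that

1. $\ell':=\ell+\sum_j\mu_j\pi_j$ is nonnegative on $P$, and
2. $(\pi_1,\dots,\pi_m)$ is lexicographically nonpositive on $Z(\ell')$.

**Theorem 3.1.** *An admissible function $\ell$ is derivable from $\Sigma$ if and only if one of the following holds.*

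- *(a) $Z(\ell)=\emptyset$.*
- *(b) $\ell$ is anchored.*
- *(c) Some $\pi\in\Sigma$ satisfies $\pi(Z(\ell))=\{0,1\}$, and both $\ell+\epsilon\pi$ and $\ell+\epsilon\bar\pi$ are derivable for all small $\epsilon>0$.*

The functions in (c) have zero sets $Z(\ell)\cap\{\pi=0\}$ and $Z(\ell)\cap\{\pi=1\}$ (Lemma 4.2). Their projections to $\mathbb R^n$ have smaller dimension than that of $Z(\ell)$. So the recursion has depth at most $n$, however long the derivation is.

Repeated sides in Definition 3.1 can be merged into their first occurrence. Unfolding the recursion therefore gives a first-order sentence over the reals, and derivability of a rational inequality is decidable.

For variable disjunctions the recursion can be removed. A *lexicographic face* of a compact set is a nonempty set obtained from it by zero or more steps, each passing to the maximizers or the minimizers of some $x_i$. For $G\subseteq Z(\ell)$, let $A_G$ be the affine subspace given by those equations $x_i=c$ that hold on all of $G$. Let $P_G$ be the smallest face of $P$ containing $P\cap A_G\cap\{\ell=0\}$.

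**Corollary 3.1.** *Let $P$ be a polytope. A valid inequality $\ell\ge0$ has finite lift-and-project rank if and only if every lexicographic face $G$ of $P_{\mathbb Z}\cap\{\ell=0\}$ satisfies one of the following.*

- *(i) Some $x_i$ takes exactly two values on $G$, and they are consecutive.*
- *(ii) $\ell\ge0$ on $P\cap A_G$, and $G$ is a lexicographic face of $P_G\cap P_{\mathbb Z}$.*

For example, let a bounded pure integer program have a unique optimum $v$. Lift-and-project rounds reach the optimal value in finite time exactly when $\{v\}$ is a lexicographic face of the integer points in the smallest face of $P$ containing $v$. This fails for maximizing $x_1+x_2$ over $\mathrm{conv}\{(1,-2),(-2,1),(\frac13,\frac13)\}$, where $v=0$.

**Theorem 3.2.** *Let $n=2$.*

1. *Every rational inequality of finite split rank is derivable from a list of at most four disjunctions.*
2. *A facet-defining inequality for $\mathrm{conv}(P(R,f))$ whose induced set is not of type $T^1$ or $T^3$ is derivable from a list of at most three.*
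3. *Both bounds are attained by facet-defining triangle inequalities.*

**Theorem 3.3.** *Let $\ell\ge0$ be a rational inequality of finite split rank with $P\cap\{\ell\le0\}$ bounded. It is derivable from a list of $n^{O(n)}$ disjunctions, and also from a list with at most $2^{n+1}+n-1$ directions. For every $n\ge2$, some such inequality for a polytope needs at least $2^{n-2}$ directions.*

These results do not bound how often each disjunction is applied. The proofs proceed as follows.

1. *Trees (Section 4).* By duality, a derivation is a binary tree of affine functions. Following a branch that stays tight on $Z(\ell)$ leads to (b) or (c). Conversely, the lexicographic condition lets us perturb $\ell'$ to a derivable function with the same zero set as $\ell$. From there, finitely many small steps reach $\ell$.
2. *Two integer variables (Section 5).* Two or three strips cover the interior of a standard polygon. An integer point on an edge may need one more disjunction, but two neighboring points never both do.
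3. *$n$ integer variables (Section 6).* Theorem 3.1 compresses any derivation to a tree of depth $n+1$ whose leaves are either nonnegative on $P$ or positive on $P_{\mathbb Z}$. The latter only need a cover by strips.

## 4 Properties of Derivations

Fix a list $\Sigma$.

### 4.1 Trees and Perturbations

A *tree* for $\ell$ is a finite binary tree of affine functions with root $\ell$. Each inner node $g$ has children $g+\mu\pi$ and $g+\bar\mu\bar\pi$, where $\pi\in\Sigma$ and $\mu,\bar\mu>0$. Each leaf is nonnegative on $P$. The next lemma iterates the usual dual description of a disjunctive cut [3].

**Lemma 4.1 (Trees).** *A function is derivable if and only if it has a tree.*

**Proof:** If both children of $g$ are nonnegative on $P^k$, then $g\ge0$ on $P^k\setminus S_\pi$, and hence on $P^{k+1}$. So every node of a tree is derivable.

Conversely, let $K\supseteq X$ be a polyhedron with $g\ge0$ on $K_\pi$. We claim that $g+\mu\pi\ge0$ on $K$ for some $\mu\ge0$. If $K\cap\{\pi\le0\}\ne\emptyset$, this is linear programming duality. Otherwise $\pi$ has a positive minimum on $K$, and $K\cap\{\pi\ge1\}$ is nonempty with the same recession cone as $K$. Then $g$ is bounded below on $K$, and a large $\mu$ works.

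The same holds for $\bar\pi$. If either multiplier is zero, then $g\ge0$ on $K$ already. Induction on the length of the derivation gives a tree. $\square$

All nodes of a tree are admissible. Thus, if an inner node vanishes at $p\in X$, its side satisfies $\pi(p)\ge0$ and $\bar\pi(p)\ge0$, and so
$$\pi(p)\in\{0,1\}.\tag{1}$$

**Lemma 4.2 (Perturbation).** *Let $g$ be admissible with $Z(g)\ne\emptyset$, and let $u$ be affine and nonnegative on $Z(g)$. For all small $\epsilon>0$, the function $g+\epsilon u$ is admissible with zero set $Z(g)\cap\{u=0\}$.*

**Proof:** The nonempty polyhedra making up $X$ are generated by finitely many points $p$ and rays $r$. For each such point, either $g(p)>0$, or $g(p)=0$ and $u(p)\ge0$. For each such ray, $\vec g(r)\ge0$. If $\vec g(r)=0$, take $v\in Z(g)$. By Observation 2.1, $v+tr\in Z(g)$ for large $t$, so $\vec u(r)\ge0$.

Hence $g+\epsilon_0u$ is admissible for some $\epsilon_0>0$. For $0<\epsilon<\epsilon_0$, the function $g+\epsilon u$ is a strict convex combination of $g$ and $g+\epsilon_0u$, which gives its zero set. $\square$

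The next lemma is the version, for an arbitrary list, of the convergence theorems of [18] and of Del Pia and Weismantel [13].

**Lemma 4.3 (Strict inequalities).** *If $g>0$ on $X$, then $g$ is derivable.*

**Proof:** By Observation 2.1, $\vec g\ge0$ on $\mathrm{rec}\,P$, so $g$ is bounded below on $P$. Let $W=\{r\in\mathrm{rec}\,P\mid\vec g(r)=0\}$ and $V=\mathrm{span}\,W$. Let $\Sigma'$ consist of the disjunctions of $\Sigma$ whose sides are constant along $V$. Choose $r\in W$ with $\vec\pi(r)\ne0$ for all the other sides.

If $p\in P$ avoids the strips of $\Sigma'$, then $p+tr\in X$ for large $t$, so $g(p)>0$. We may therefore replace $(P,\Sigma)$ by $(P+V,\Sigma')$ and work modulo $V$, since the rest of the proof does not use integrality. Now all sets $P\cap\{g\le c\}$ are compact.

Suppose that every $P^k$ has a point with $g\le0$. Then the minimizers of $g$ on $P^\infty=\bigcap_kP^k$ form a nonempty compact face. Let $p$ be an extreme point of it. Since $g(p)\le0$, we have $p\in S_\pi$ for some side $\pi$ of the list.

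As $p\in(P^k)_\pi$ for all $k$, there are $a_k,b_k\in P^k$ with $\pi(a_k)=0$ and $\pi(b_k)=1$, and $t_k\in(0,1)$, such that
$$(1-t_k)a_k+t_kb_k\to p.$$
Here $t_k\to\pi(p)\in(0,1)$, so $g(a_k)$ and $g(b_k)$ are bounded. Along a subsequence, $a_k$ and $b_k$ converge to distinct points of $P^\infty$ with $p$ strictly between them. This contradicts the choice of $p$. $\square$

**Lemma 4.4 (Moves).**

- *(i) Let $g$ be admissible with $Z(g)\ne\emptyset$, and let $\pi\in\Sigma$ vanish on $Z(g)$. If $g+\mu\pi$ is derivable for some $\mu\ge0$, then so is $g$.*
- *(ii) Let $g$ be derivable, and let the sides $\pi_1,\dots,\pi_m\in\Sigma$ be lexicographically nonpositive on $Z(g)$. Suppose that $G=Z(g)\cap\{\pi_1=\dots=\pi_m=0\}$ is nonempty. Then there are arbitrarily small $\epsilon_j>0$ such that $g-\sum_j\epsilon_j\pi_j$ is derivable with zero set $G$.*
- *(iii) Let $g$ and $g'$ be admissible with the same zero set $G\ne\emptyset$. Suppose that $g'-g$ is a nonnegative combination of sides in $\Sigma$ that vanish on $G$. If $g'$ is derivable, then so is $g$.*

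**Proof:** (i) By Lemma 4.2, $g+\epsilon\bar\pi>0$ on $X$ for small $\epsilon$. This function is derivable by Lemma 4.3, and one application of $\pi$ gives $g$.

(ii) Put $g_0=g$ and $g_j=g_{j-1}-\epsilon_j\pi_j$, choosing each $\epsilon_j$ small in turn. Inductively $-\pi_j\ge0$ on $Z(g_{j-1})$. So $g_j$ is admissible with zero set $Z(g_{j-1})\cap\{\pi_j=0\}$, and it is derivable by (i).

(iii) Write $g'=g+\sum_{j=1}^m\nu_j\pi_j$ with $\nu\ge0$. Let $U$ be the set of $t\in\mathbb R^m$ such that $g+\sum_jt_j\pi_j$ is admissible with zero set $G$. This set is convex and contains $0$ and $\nu$. It is open, by convexity and Lemma 4.2 applied to each $\pm\pi_j$.

Walk from $\nu$ to $0$ by lowering coordinate $j$ by $\nu_j/N$, cyclically in $j$. For large $N$ the walk stays close to the segment $[0,\nu]$, and hence inside $U$. Each step preserves derivability by (i). $\square$

The pattern in (ii) and (iii), ordered small steps followed by a zigzag along a segment, also appears in reachability for continuous Petri nets [16].

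### 4.2 Proof of Theorem 3.1

$\Leftarrow$ Case (a) is Lemma 4.3, and case (c) takes one application of $\pi$. In case (b) we may assume $Z(\ell)\ne\emptyset$. We have
$$Z(\ell')\cap\{\pi_1=\dots=\pi_m=0\}=Z(\ell).$$
Lemma 4.4(ii), applied to $\ell'$ with $\epsilon_j<\mu_j$, shows that $\ell+\sum_j(\mu_j-\epsilon_j)\pi_j$ is derivable with zero set $Z(\ell)$. By Lemma 4.4(iii), $\ell$ is derivable.

$\Rightarrow$ Suppose that $Z:=Z(\ell)\ne\emptyset$, and take a tree for $\ell$. We follow a path $\ell_0=\ell,\ell_1,\dots$ of nodes vanishing on $Z$. By (1), the disjunction at an inner node $\ell_{i-1}$ either takes both values $0,1$ on $Z$, or has a side $\pi_i$ vanishing on $Z$. In the second case we move to the child $\ell_i=\ell_{i-1}+\mu_i\pi_i$. We stop in the first case or at a leaf. Let $\ell_m$ be the last node.

*Case 1: $\ell_m$ is a leaf.* For $p\in Z(\ell_i)$ we have $0\le\ell_{i-1}(p)=-\mu_i\pi_i(p)$. So either $\pi_i(p)<0$, or $\pi_i(p)=0$ and $p\in Z(\ell_{i-1})$. Hence $(\pi_m,\dots,\pi_1)$ is lexicographically nonpositive on $Z(\ell_m)$, and $\ell$ is anchored.

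*Case 2: the side $\pi$ used at $\ell_m$ satisfies $\pi(Z)=\{0,1\}$.* The function $g=(\ell+\ell_m)/2$ has zero set exactly $Z$. The functions $\ell$, $\ell_m$ and the child $\ell_m+\mu\pi$ are derivable. By convexity, so is $g+\epsilon\pi$ for small $\epsilon>0$.

By Lemma 4.2, both $g+\epsilon\pi$ and $\ell+\epsilon\pi$ are admissible with zero set $Z\cap\{\pi=0\}$. They differ by $\frac12\sum_i\mu_i\pi_i$. So $\ell+\epsilon\pi$ is derivable by Lemma 4.4(iii). The same argument applies to $\bar\pi$, which gives (c). $\square$

### 4.3 Proof of Corollary 3.1

Let $\Sigma$ consist of the variable disjunctions whose closed strips meet $P$; the others have no effect. Then $X=P_{\mathbb Z}$, and by Lemma 4.3 we may assume $Z(\ell)\ne\emptyset$.

For a lexicographic face $G$ of $Z(\ell)$, let $N_G$ be the set of admissible functions that have zero set $G$ and agree with $\ell$ on $A_G$. If $x_i=c$ on $G$, both $x_i-c$ and $c-x_i$ are sides in $\Sigma$. So by Lemma 4.4(iii), if one member of $N_G$ is derivable, all are.

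$\Rightarrow$ By Lemma 4.4(ii), some $g\in N_G$ is derivable. Apply Theorem 3.1 to $g$. Case (c) gives (i).

Case (b) gives a function $g'\ge0$ on $P$ that agrees with $\ell$ on $A_G$. Thus $\ell\ge0$ on $P\cap A_G$, and $g'$ vanishes on $P_G$. Hence $G\subseteq P_G\cap X\subseteq Z(g')$. The anchoring sides exhibit $G$ as a lexicographic face of $Z(g')$, and therefore of $P_G\cap X$.

$\Leftarrow$ We show that all members of $N_G$ are derivable, by induction on the number of variables $x_i$ that are not constant on $G$. The case $G=Z(\ell)$ gives the result.

Under (i), take $\pi\in\Sigma$ with $\pi(G)=\{0,1\}$. For $g\in N_G$ and small $\epsilon$, we have $g+\epsilon\pi\in N_{G\cap\{\pi=0\}}$ and $g+\epsilon\bar\pi\in N_{G\cap\{\pi=1\}}$. So $g$ is derivable by induction.

Under (ii), the linear program $\min\{\ell(p)\mid p\in P\cap A_G\}$ has value $0$. A strictly complementary dual solution gives a function $g'\ge0$ on $P$ that agrees with $\ell$ on $A_G$ and satisfies $P\cap\{g'=0\}=P_G$. Lemma 4.4(ii), applied to $g'$, gives a derivable member of $N_G$. $\square$

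## 5 Problems with Two Integer Variables

In this section we prove Theorem 3.2. Let $\ell\ge0$ be a rational valid inequality that does not hold on all of $P$.

### 5.1 Standardization

As in [5], we pass to a height function. Since $P$ is rational and $P_{\mathbb Z}\ne\emptyset$, the function $\ell$ is bounded below on $P$. On the projection $D\subseteq\mathbb R^2$ of $P$, define
$$h_0(x)=\max\{-\ell(x,y)\mid(x,y)\in P\},\qquad H=\max h_0>0.$$
For a concave polyhedral function $h$, let $P_h=\{(x,z)\mid z\le h(x)\}$.

The nodes of a tree for $\ell$ have the form $\ell+\lambda(x)$. Such a node is nonnegative on $P$ exactly when $\lambda\ge h_0$ on $D$. So if $h\ge h_0$ on $D$, any list that derives $z\le0$ for $P_h$ derives $\ell\ge0$ for $P$. For $h=h_0$ the converse also holds.

Write $D=\{x\mid g_j(x)\ge0\ \forall j\}$, where the $g_j$ have integer coefficients. Write $h_0=\min_ku_k$ on $D$, with $u_k$ rational and affine. On $\mathbb R^2$ put
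$$h_1=\min\Big\{\min_ku_k,\ \min_j\big(H+(H+1)g_j\big)\Big\}.$$
Then $h_1=h_0$ on $D$, and $h_1\le-1$ at integer points outside $D$. Thus $L=\{h_1\ge0\}$ is a rational lattice-free polyhedron with interior $\{h_1>0\}$. For $P(R,f)$ and $\ell=\alpha^Ts-1$, we have $h_1=h_0$ and $L=L_\alpha$, and $1-h_0$ is the gauge of $L_\alpha$ centered at $f$.

If $L$ lies in a closed strip, one disjunction suffices.

If $L$ is of type $T^1$, its vertices are projections of points of $P_{\mathbb Z}$ with $\ell=0$. By (1), the side at the root of a tree would take values in $\{0,1\}$ at these vertices. They are congruent modulo 2, so that side would be constant. Hence the split rank is infinite, as in [8].

Otherwise take $B\supseteq L$ from Proposition 2.1, with edges $E_i$. We have $h_1\le0$ on the closed half-plane beyond $E_i$. By duality there is a rational affine function $\lambda_i\ge h_1$ that vanishes on $E_i$ and is positive inside $B$. For $P(R,f)$ we may take $\lambda_i(f)=1$. It remains to derive $z\le0$ for $P_h$, where $h=\min_i\lambda_i$.

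### 5.2 Guards

In the next two lemmas, $B$ is any rational lattice-free polygon and $h=\min_i\lambda_i$, with $\lambda_i$ zero on $E_i$ and positive inside $B$. Put
$$C_i=\{h=\lambda_i\},\qquad Y=\mathbb R^2\setminus\bigcup_{\pi\in\Sigma}S_\pi.$$
The function $\lambda(x)-z$ is admissible when $\lambda\ge h$ on $Y$. We identify its zero set with $\{x\in Y\mid\lambda(x)=h(x)\}$.

**Definition 5.1 (Guard).** Let $v$ be an integer point in the relative interior of $E_i$. A side $\pi\in\Sigma$ *guards* $v$ if $\pi(v)=0$ and $\pi\le0$ on $C_i\cap Y$.

Note that $C_i$ is a neighborhood of $v$. A guard remains a guard when the list grows.

**Lemma 5.1 (Role of guards).** *Let $v$ be as in Definition 5.1.*

- *(i) If $z\le0$ is derivable, then $v$ is guarded.*
- *(ii) If $v$ is guarded, then every admissible $\lambda-z$ with zero set $\{v\}$ is anchored.*

**Proof:** (i) By (1), a tree for $-z$ has a path from the root to a leaf $\lambda-z$ along which all nodes vanish at $(v,0)$. Since $\lambda\ge h$, $\lambda(v)=0$, and $h=\lambda_i$ near $v$, we get $\lambda=\lambda_i$. So the leaf is not the root. Its parent $\lambda_i-\mu\pi-z$ is admissible and $\pi(v)=0$. Hence $\pi$ guards $v$.

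(ii) The function $d=\lambda_i-\lambda$ vanishes at $v$ and is negative on the rest of $C_i\cap Y$. Let $\Sigma_v$ be the set of sides in $\Sigma$ that vanish at $v$. Near $v$, the set $Y$ coincides with the cone $\{\pi\le0\ \forall\pi\in\Sigma_v\}$. So $d<0$ on this cone except at $v$.

It follows that $d-\epsilon\sum_{\pi\in\Sigma_v}\pi\le0$ on the cone for small $\epsilon>0$. By Farkas' lemma, $d$ is a combination of all members of $\Sigma_v$ with positive coefficients. Take $\ell'=\lambda_i-z$, whose zero set is $C_i\cap Y$.

It remains to order $\Sigma_v$. Start with a guard $\pi_1$. The points of $(C_i\cap Y)\setminus\{v\}$ on the line $\pi_1=0$ satisfy $d<0$, so they lie on one open half-line from $v$. If there are any, some $\pi_2\in\Sigma_v$ is negative at one of them, and hence at all of them. Put $\pi_2$ second, and the remaining sides in any order. $\square$

**Lemma 5.2 (Finding guards).** *Suppose that $h\le0$ on $Y$. Let $v^i,v^j$ be integer points in the relative interiors of $E_i,E_j$.*

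- *(i) A side in $\Sigma$ that is a positive multiple of $\lambda_i$ guards $v^i$.*
- *(ii) Let $E_i$ and $E_j$ meet at a vertex $w$. Let $\pi\in\Sigma$ satisfy $\pi(v^i)=0$, $\pi(v^j)=1$ and $w\in S_\pi$. Define $r$ by $\vec\lambda_i(r)=\vec\lambda_j(r)=-1$. If $\vec\pi(r)\le0$, then $\pi$ guards $v^i$. If $\vec\pi(r)\ge0$, then $\bar\pi$ guards $v^j$.*

**Proof:** On $C_i\cap Y$ we have $\lambda_i=h\le0$, which proves (i). For (ii), note that
$$C_i\cap Y\subseteq\{\lambda_i\le0,\ \lambda_i\le\lambda_j\}=w+\mathrm{cone}\{r,\ v^i-w\}.$$
If $\vec\pi(r)\le0$, then $\pi\le\pi(w)<1$ on this cone. A point of $Y$ with $\pi<1$ satisfies $\pi\le0$. The other case is symmetric. $\square$

Now let $B$ be a standard polygon. Its *marked points* are $(0,1)$ and $(1,1)$ for the forms $Q^1$ and $T^2$, and all its integer points for $T^3$ and $Q^2$. For the first two forms, the edge on $x_2=0$ is the *base*.

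**Proposition 5.1 (Completion).** *Suppose that $x_1,x_2\in\Sigma$ and that every point of $B\cap Y$ is marked or lies on the base. Then $z\le0$ becomes derivable after adding one disjunction for each unguarded marked point.*

**Proof:** The set $Y$ misses the interior of $B$, so $-z$ is admissible with zero set $B\cap Y$. The edges are rational, so by Lemma 5.2(i) one new disjunction guards any given marked point. After these additions the hypotheses still hold.

Apply Theorem 3.1(c) with $\pi=x_2$. If there is a base, the function $\epsilon x_2-z$ is anchored by the single side $x_2$. Indeed, the base has $\lambda_i=cx_2$ with $c>\epsilon$, and $x_2\le0$ on $C_i\cap Y$.

Every other zero set that arises consists of one marked point, or of two marked points with $x_1=0$ and $x_1=1$. In the latter case apply (c) again with $\pi=x_1$. The resulting functions are anchored by Lemma 5.1(ii). $\square$

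### 5.3 $Q^1$ and $T^2$

For $Q^1$, use the three disjunctions with sides $x_1$, $x_2$ and $2-x_1-x_2$. A point of $B\cap Y$ off the base has $x_2\ge1$, and hence $x_1\in\{0,1\}$. If $x_1=1$, it is $(1,1)$. If $x_1=0$, the third strip and $x_2\le\gamma<2$ force $x_2=1$. Both marked points are guarded by Lemma 5.2(i). So three disjunctions suffice.

For $T^2$, use the sides $x_1$ and $x_2$. The part of $B$ with $x_2\ge1$ is $\mathrm{conv}\{(0,1),(1,1),w\}$. It lies in $S_{x_1}$ except for the two marked points. By Lemma 5.2(ii), one of these is guarded. So three disjunctions suffice.

### 5.4 $T^3$

Let $v^1,v^2,v^3$ be the marked points, and let $b_1,b_2,b_3$ be the corresponding barycentric coordinates. These are the sides $1-x_1-x_2$, $x_1$ and $x_2$, and we use their three disjunctions.

At a point $x\in B\cap Y$, one or two of the $b_i$ are at least $1$ and the others are at most $0$. If only $b_i(x)\ge1$, then
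$$0\le\lambda_i(x)=\sum_{j\ne i}\lambda_i(v^j)\,b_j(x)$$
forces $x=v^i$. If $b_i(x),b_j(x)\ge1$ and $k$ is the third index, then $\mathrm{conv}\{x,v^i,v^j\}$ contains the integer point $v^i+v^j-v^k$, which is not in $B$. Thus $B\cap Y=\{v^1,v^2,v^3\}$.

The vertex $w=E_i\cap E_j$ is therefore not in $Y$. The line $v^iv^j$ separates it from $v^k$, so $b_k(w)<0$. Hence $w$ lies in the strip of $b_i$ or $b_j$, and Lemma 5.2(ii) guards $v^i$ or $v^j$. This holds for every pair, so at most one point is unguarded. Four disjunctions suffice.

### 5.5 $Q^2$

Use the sides $x_1$ and $x_2$. Up to positive factors, the functions $\lambda_i$ of the edges through $(0,0),(1,0),(0,1),(1,1)$ are
$$x_1+\kappa_{00}x_2,\quad (1-x_1)+\kappa_{10}x_2,\quad x_1+\kappa_{01}(1-x_2),\quad (1-x_1)+\kappa_{11}(1-x_2),$$
with all $\kappa_{ab}>0$. The set $Y$ consists of four quadrants, and each meets $B$ only at its apex. The bottom, top, left and right vertices of $B$ satisfy
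$$w^b_1=\frac{\kappa_{00}}{\kappa_{00}+\kappa_{10}},\quad w^t_1=\frac{\kappa_{01}}{\kappa_{01}+\kappa_{11}},\quad w^l_2=\frac{\kappa_{01}}{\kappa_{00}+\kappa_{01}},\quad w^r_2=\frac{\kappa_{11}}{\kappa_{10}+\kappa_{11}}.$$
These numbers lie in $(0,1)$, so Lemma 5.2(ii) applies at each vertex. At most two marked points are unguarded, and if there are two they are opposite. Four disjunctions suffice, which completes part 1 of Theorem 3.2.

For $P(R,f)$ we have $\lambda_i(f)=1$, so $r=w-f$ in Lemma 5.2(ii). Suppose that two opposite points, say $(0,0)$ and $(1,1)$, are unguarded. Then
$$w^b_1>f_1>w^t_1\qquad\text{and}\qquad w^l_2>f_2>w^r_2.$$
The first chain gives $\kappa_{00}\kappa_{11}>\kappa_{01}\kappa_{10}$, and the second gives the reverse inequality. So at most one point is unguarded, and three disjunctions suffice. With Section 5.3, this proves part 2.

### 5.6 Lower Bounds

Consider $P(R,f)$ with $L_\alpha$ a polygon, and apply Lemma 5.1(i) with $B=L_\alpha$ and $h=h_0$. If the rays $r,r'$ point from $f$ to the ends of $E_i$, then $C_i=f+\mathrm{cone}\{r,r'\}$. For an integer point $v$ in the relative interior of $E_i$, the points $v+tr$ and $v+tr'$ lie in $C_i\cap Y$ for large $t$. So every list that derives $\alpha^Ts\ge1$ has a side with
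$$\pi(v)=0,\qquad\vec\pi(r)\le0,\qquad\vec\pi(r')\le0.\tag{2}$$

This settles the question left open in [14, Section 7.1.6].

**Proposition 5.2.** *If $L_\alpha$ is a standard $T^{2B}$ triangle in the sense of [14] and $r^3_1>0$, then $\alpha^Ts\ge1$ has infinite lift-and-project rank. In particular, Disjunction Sequence 7.1 of [14] never reaches it, even if all cuts are kept.*

**Proof:** In the standard form, $(0,1)$ is in the relative interior of the edge between the rays $r^1$ and $r^3$. Both coordinates of $r^1$ are negative, and here both coordinates of $r^3$ are positive. So none of $\pm x_1$ and $\pm(x_2-1)$ satisfies (2). $\square$

**Proof of part 3 of Theorem 3.2:** Let $f=(0,\frac1{30})$ and
$$L=\{x\mid 8x_1+5x_2\ge0,\ \ 2x_1-x_2\le2,\ \ x_1+3x_2\le3\}.$$
This triangle has the form $T^3$. Its vertices are $w^1=(\frac59,-\frac89)$, $w^2=(-\frac{15}{19},\frac{24}{19})$ and $w^3=(\frac97,\frac47)$. Put $r^i=w^i-f$ and $\alpha=(1,1,1)$.

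The three integer points give tight vectors $s$ with supports $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Nonnegative vectors with these supports are linearly independent, so $\alpha^Ts\ge1$ defines a facet.

By (2) at $v=0$, any list that derives this facet has a side $\pi=ax_1+bx_2$ with $50a\le83b$ and $701b\le450a$. Hence $b>0$ and $\frac32<\frac ab<\frac53$. By integrality, $2a-3b\ge1$ and $5b-3a\ge1$. These give
$$a\ge8,\qquad b\ge5,\qquad a-b\ge3,\qquad 2b-a\ge2.$$
So $\pi\ge1$ at the six points
$$(\tfrac12,-\tfrac12),\ (\tfrac12,0),\ (\tfrac12,\tfrac12),\ (0,\tfrac12),\ (1,\tfrac12),\ (-\tfrac12,1).$$

These points are interior to $L$, so other strips of the list must cover them. The half-integral points of a strip $S_\rho$ lie on the line $\rho=\frac12$. If two lines covered all six points, one would contain two of the first three and so be $x_1=\frac12$. The other would contain the last three, which are not collinear. Hence the list has at least four disjunctions.

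Now replace $x_1+3x_2\le3$ by $x_2\le1$. The same construction gives a facet of type $T^{2A}$, with $w^2=(-\frac58,1)$. Condition (2) becomes $50a\le83b$ and $116b\le75a$, so again $a\ge8$ and $b\ge5$. The strip of $\pi$ misses the noncollinear interior points $(\frac12,0)$, $(0,\frac12)$ and $(\frac12,\frac12)$. Hence three disjunctions are needed. $\square$

## 6 Problems with $n$ Integer Variables

In this section we prove Theorem 3.3.

### 6.1 Upper Bounds

Let $c_n$ be the least number of strips that suffices to cover any rational polytope in $\mathbb R^n$ without integer points. We recall from [11] why $c_n\le n^{O(n)}$. By the flatness theorem, such a polytope has width at most $\omega_n=n^{O(1)}$ along some primitive integer vector. It meets at most $\omega_n+2$ strips and $\omega_n+1$ lattice hyperplanes with that normal. Induction inside the hyperplanes gives $c_n\le(\omega_n+2)(1+c_{n-1})$, with $c_0=0$.

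We may assume that $P\cap\{\ell\le0\}$ is nonempty. Since it is bounded, $\vec\ell>0$ on $\mathrm{rec}\,P\setminus\{0\}$, and this survives small perturbations of $\ell$.

Fix a list that derives $\ell$. We build a tree in which some leaves, called *open*, are only required to be positive on $P_{\mathbb Z}$. If $Z(\ell)=\emptyset$, the root is a single open leaf. Otherwise expand by Theorem 3.1(c), with small rational $\epsilon$, until all leaves are anchored. There are at most $2^n$ leaves, each with a nonempty zero set.

Let $g$ be such a leaf that is not nonnegative on $P$, with anchoring sides $\pi_j$. The vectors $\mu\ge0$ with $g+\sum_j\mu_j\pi_j\ge0$ on $P$ form a nonempty rational polyhedron. Choose a rational one. The function $\sum_j\mu_j\pi_j$ is nonzero and vanishes on $Z(g)$. It therefore equals $\tau\rho$ for some $\tau>0$ and some side $\rho$, which need not be in the list.

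Give $g$ the children $g+\tau\rho$ and $g+\epsilon\bar\rho$, with $\epsilon$ small and rational. The first is nonnegative on $P$. The second is positive on $X$ by Lemma 4.2, and we declare it open.

The tree now has at most $2^{n+1}-1$ inner nodes and at most $2^n$ open leaves. For each open leaf $u$, the projection of $P\cap\{u\le0\}$ to $\mathbb R^n$ is a rational polytope without integer points.

Form a new list from the disjunctions at the inner nodes, together with strips covering these polytopes. By Lemma 4.3 the open leaves are derivable from the new list, and hence so is $\ell$. Using $c_n$ strips for each polytope gives at most $2^n(c_n+2)$ disjunctions. Using the strips of finitely many variable disjunctions instead gives at most $2^{n+1}+n-1$ directions. $\square$

### 6.2 Lower Bound

Write $x=(u,y)\in\mathbb R^2\times\mathbb R^{n-2}$, and let $z$ be one continuous variable. Choose a prime $M>2^{n-1}$ and a bijection $y\mapsto k_y$ from $\{0,1\}^{n-2}$ to $\{1,\dots,2^{n-2}\}$. Put $e_y=(k_y,M)$ and
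$$T_y=\mathrm{conv}\{(0,y,0),\ (e_y,y,0),\ (\tfrac12e_y,y,1)\},\qquad P=\mathrm{conv}\bigcup_yT_y.$$

*Claim: $z\le0$ has finite split rank.* Each $e_y$ is primitive, so some side depending only on $u$ takes the values $0$ and $1$ at $0$ and $e_y$. Since $T_y$ is a face of $P$, applying this disjunction removes all points of $T_y$ with $z>0$. Do this for every $y$, and then apply the disjunctions $(y_i\le0)\vee(y_i\ge1)$. By sequential convexification [3], the result satisfies $z\le0$.

*Claim: every tree for $-z$ uses at least $2^{n-2}$ directions.* Fix $y$, and let $p=(0,y,0)$ and $p'=(e_y,y,0)$. Starting at the root, move to the corresponding child whenever a side of the current disjunction vanishes at both $p$ and $p'$. Every node visited agrees with $-z$ on $T_y$, so it is not a leaf.

By (1), we reach a side $a^Tx+a_0$ that takes both values $0$ and $1$ on $\{p,p'\}$. Then $a$ is primitive and $a_1k_y\equiv\pm1\pmod M$. If the same direction served $y'\ne y$, we would have $k_y\equiv\pm k_{y'}\pmod M$. This is impossible, since $k_y\ne k_{y'}$ and $0<k_y+k_{y'}<M$. $\square$
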